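\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\off}{\mathit{off}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1:} \emph{#2}\par}

\title{The Distance from Approximate to Exact Causal Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A high-level causal model is rarely exactly right about the system it describes. It is tempting to read it as being exactly right about a slightly idealized system. Beckers, Eberhardt, and Halpern (2019) showed that an idealization followed by an exact abstraction is an approximate abstraction, and asked when the converse holds. We determine how large the idealization may have to be. We consider probabilistic models whose variables are partitioned into clusters that form an acyclic graph, with a downward-closed set of interventions on whole clusters, and we measure error by the probability of a wrong prediction under the worst intervention. If the graph has depth at most $L$ and some abstraction has error $\alpha$, then the system is within $\lfloor L/2\rfloor\alpha$ of one that has an exact abstraction. Our main result is that this factor is the best possible for every $L$. The method also gives systems with $n$ variables that have an abstraction with error $O(1/n)$, yet are at constant distance from every system that has an exact one. These systems can be chosen either to have bounded in-degree or to be free of confounding.
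\end{abstract}

\section{INTRODUCTION}

When a coarse model predicts the effects of our actions well, we would like to know why. A natural answer is that the system is close to an idealized one, in which the details that the model omits make no difference at all. On this account the inaccuracy of the model comes from a small idealization, and the change in the level of description costs nothing.

Beckers, Eberhardt, and Halpern (2019) (BEH from now on) made this account precise. Extending the work of Rubenstein et al.\ (2017) and Beckers and Halpern (2019), they defined an \emph{approximation}, which changes the equations of a model, and an \emph{approximate abstraction}, which also changes its variables. For deterministic models, they proved that composing an approximation with an exact abstraction, in either order, gives an approximate abstraction, with a bound on its error. For the converse, they studied whether a suitable intermediate model exists. Their results do not say how close that model is to the original one. But the account above needs it to be close, since an idealization that bears no resemblance to the system explains nothing about it.

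As a running example, consider a plant that operates in rounds. In each round a technician may press some switches, a gauge then responds, and finally an entry is made in a logbook. The gauge is sensitive to whether a switch was pressed, even if the switch was already on. Our coarse description records the positions of the switches, the gauge, and the logbook, so it omits something that matters to the gauge. A high-level model can make up for this by predicting the gauge from the logbook. Such a model gets the direction of causation wrong, but it is right whenever the logbook is truthful. If a false entry shuts the plant down, then no intervention can fool the model in more than one round. An idealization of the plant has no such option, because in the plant the gauge really does come before the logbook. As we show, it can be made to pay in every round.

The main contribution of this paper is to determine how large this gap can be. We work with probabilistic models and with abstractions that partition the variables into clusters forming an acyclic graph. Interventions act on whole clusters, and dropping clusters from an allowed intervention leaves it allowed. The error of a model is the largest probability, over interventions, that its prediction is wrong. In this setting, we prove that an abstraction with error $\alpha$ of a system of depth $L$ guarantees an idealization of size at most $\lfloor L/2\rfloor\alpha$ that has an exact abstraction (Theorem~\ref{thm:upper}). We then show that no smaller factor suffices (Theorem~\ref{thm:sharp}), and that a loss linear in the number of variables persists in sparse models and in unconfounded models (Theorem~\ref{thm:linear}). Thus the composition results of BEH have a quantitative converse, but none whose constant is independent of the system. To our knowledge, no upper or lower bound on this factor was previously known.

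\section{PRELIMINARIES}

We use the framework of BEH, and cite their results by the numbering of the full version of their paper.

\begin{definition}
A (\emph{probabilistic}) \emph{causal model} $M$ consists of a finite set of \emph{contexts} with a probability $\Pr$ on it, finitely many endogenous variables with finite ranges, an equation for each variable, and a set $\I$ of allowed interventions. An \emph{intervention} replaces the equations of some variables by constants. Models are \emph{recursive}: the variables can be ordered so that each equation depends only on the context and on earlier variables. We write $M(u,i)$ for the unique solution of the equations in context $u$ under an intervention $i$, whether or not $i$ is allowed. Two models are \emph{similar} if they agree in everything except possibly their equations.
\end{definition}

Two properties of recursive models are used throughout. The second is the composition axiom of Galles and Pearl (1998).
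\begin{itemize}
\item[(R)] The value of $X$ in $M(u,i)$ does not depend on what $i$ does to variables that come after $X$.
\item[(C)] If $i'$ extends $i$ by setting further variables to the values that they have in $M(u,i)$, then $M(u,i')=M(u,i)$.
\end{itemize}
We write $[b]$ for $\{1,\dots,b\}$, and $\ind[\varphi]$ for the truth value, $0$ or $1$, of $\varphi$.

\subsection{Abstraction}

All our abstraction maps $\tau$ are \emph{constructive}, with no marginalized variables. That is, the variables of a low-level model $M_L$ are partitioned into \emph{clusters} $Z_1,\dots,Z_n$, the high-level variables are $Y_1,\dots,Y_n$, and $\tau=(\tau_1,\dots,\tau_n)$, where $\tau_k$ maps the values of $Z_k$ onto those of $Y_k$.

The allowed low-level interventions $\I_L$ set whole clusters.\footnote{Some restriction of this kind is needed even for the existence of an intermediate model in Theorem 5.6 of BEH. If the two high-level variables of their Example 5.3 are merged into one, then $\tau$ becomes constructive, and their argument that no intermediate model exists still applies.} An intervention $i$ that sets some clusters $Z_k$ to values $z_k$ corresponds to the high-level intervention $\omega(i)$ that sets the matching variables $Y_k$ to $\tau_k(z_k)$. We call $\I_L$ \emph{closed} if dropping clusters from a member of $\I_L$ always gives a member of $\I_L$, and \emph{full} if it contains every intervention on whole clusters. A high-level model $M_H$ has allowed interventions $\omega(\I_L)$, and has no more contexts than $M_L$.

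BEH lift a metric on states to distances between models. We use the discrete metric, under which distinct states are at distance $1$. Their Definitions 4.1, 4.3, and 4.4 then read as follows.

\begin{definition}
For similar models $M_1$ and $M_2$, let
\[ d(M_1,M_2)=\max_{i\in\I}\ \Pr\{u: M_1(u,i)\ne M_2(u,i)\}. \]
For a low-level and a high-level model, let
\[ d_\tau(M_L,M_H)=\min_\sigma\ \max_{i\in\I_L}\ {\Pr}_L\{u:\tau(M_L(u,i))\ne M_H(\sigma(u),\omega(i))\}, \]
where $\sigma$ ranges over the maps of contexts that carry $\Pr_L$ to $\Pr_H$. We call $d_\tau(M_L,M_H)$ the \emph{error} of $M_H$. Finally, $M_H$ is an (exact) \emph{$\tau$-abstraction} of $M_L$ if $\tau(M_L(\cdot,i))$ and $M_H(\cdot,\omega(i))$ have the same distribution for every $i\in\I_L$.
\end{definition}

A model with error $0$ is clearly a $\tau$-abstraction. Our upper bounds produce models with error $0$, whereas our lower bounds assume only equality of distributions. So the results hold under either reading of ``exact''.

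\begin{definition}
The \emph{defect} $\Delta(M_L)$ is the least value of $d(M_L,M_L')$ over all models $M_L'$ that are similar to $M_L$ and have some $\tau$-abstraction.
\end{definition}

The defect is the size of the smallest idealization that makes exact abstraction possible. The idealization is free to change every equation, to reorder the variables, and to introduce confounding.

\begin{definition}
The \emph{cluster graph} of $M_L$ has an edge from $Z_k$ to $Z_l$, for $k\ne l$, if the equation of some variable in $Z_l$ depends on some variable in $Z_k$. If this graph is acyclic, the \emph{level} of $Z_k$ (and of $Y_k$) is the number of clusters on a longest path that ends at $Z_k$, and the \emph{depth} is the largest level.
\end{definition}

Acyclicity of the cluster graph is a common assumption. Xia and Bareinboim (2024) call such clusterings \emph{admissible}.

\section{FROM APPROXIMATE TO EXACT ABSTRACTION}

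If $M_L'$ and $M_H'$ are similar to $M_L$ and $M_H$, and $d_\tau(M_L',M_H')=0$, then a union bound gives
\[ d_\tau(M_L,M_H)\le d(M_L,M_L')+d(M_H,M_H'). \]
This is the form that Propositions 5.1 and 5.2 of BEH take in our setting. We want to go in the other direction. That is easy when the high-level model agrees with the low-level one about the causal order.

\begin{proposition}\label{pro:patch}
If the cluster graph of $M_L$ is acyclic, and the high-level model $N$ is recursive with respect to a topological order of that graph, then there is a model $M_L'$ similar to $M_L$ such that $d_\tau(M_L',N)=0$ and $d(M_L,M_L')\le d_\tau(M_L,N)$.\footnote{The propositions and theorems are proved in the appendix.}
\end{proposition}

The definition of approximate abstraction does not require such agreement, and the model that reads the logbook lacks it. The next result makes no assumption about the order of $M_H$.

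\begin{theorem}\label{thm:upper}
Suppose that $\I_L$ is closed, the cluster graph of $M_L$ is acyclic with depth $L$, and $d_\tau(M_L,M_H)\le\alpha$.
\begin{itemize}
\item[(a)] There are models $M_L'$ and $M_H'$, similar to $M_L$ and $M_H$, such that
\[ d_\tau(M_L',M_H')=0,\qquad d(M_L,M_L')\le\lceil L/2\rceil\alpha,\qquad d(M_H,M_H')\le(\lceil L/2\rceil+1)\alpha. \]
\item[(b)] $\Delta(M_L)\le\lfloor L/2\rfloor\alpha$.
\end{itemize}
\end{theorem}

Part (a) decomposes an approximate abstraction into three steps: an approximation, an exact abstraction, and another approximation. The idea is to stop $M_H$ from looking ahead, by showing it only the part of an intervention that lies at or below a given level. That part is itself an allowed intervention, so $M_H$ is wrong about it with probability at most $\alpha$. One such truncation turns out to serve two consecutive levels.

Theorem 5.6 of BEH uses only two steps, keeping $M_H$ fixed. The following example shows that the distance from $M_L$ to $M_L'$ then cannot be controlled, even at depth $2$. Here and below, the value of a low-level variable is often a tuple of \emph{fields}. Unless we say otherwise, each variable is its own cluster, $\tau$ keeps the \emph{visible} fields and deletes the \emph{hidden} ones, and $\I_L$ is full. A \emph{tag} is a hidden binary field.

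\begin{example}\label{xam:keep}
The context $U$ is uniform on $[q]$. There are two variables $X_1$ and $X_2$, each with a tag, and with visible fields $Y_1\in[q]\times\{0,1\}$ and $Y_2\in\{0,\dots,q\}$. In $M_L$ we have $Y_1=(U,0)$ and $Y_2=0$, the tag of $X_1$ is $0$, and the tag of $X_2$ copies that of $X_1$. In $M_H$ we have $Y_2=0$ and $Y_1=(U,\ind[Y_2=U])$. The error of $M_H$ is at most $1/q$.

Suppose that $M_H$ is a $\tau$-abstraction of $M_L'$. Intervening on $X_2$ changes the distribution of $Y_1$, so $X_2$ precedes $X_1$ in $M_L'$. Take two interventions on $X_1$ that differ only in the tag. In each context, $M_L'$ gives $X_2$ the same value under both, while $M_L$ does not. Hence $d(M_L,M_L')\ge1/2$.
\end{example}

\section{A MATCHING LOWER BOUND}

The factor in Theorem~\ref{thm:upper} comes from a union bound, so one might hope to remove it with a better construction. Our main result is that it cannot be reduced at all.

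\begin{theorem}\label{thm:sharp}
For every integer $r\ge1$ and every $\eta>0$, there are a model $M_L$ with full $\I_L$ and an acyclic cluster graph of depth $2r$, a model $M_H$, and a number $\alpha\in(0,\eta]$ such that
\[ d_\tau(M_L,M_H)\le\alpha\qquad\text{and}\qquad\Delta(M_L)\ge(r-\eta)\alpha. \]
\end{theorem}

Thus $\lfloor L/2\rfloor$ is the best constant in Theorem~\ref{thm:upper}(b) for models of depth at most $L$. By Proposition~\ref{pro:patch}, every high-level model that respects the causal order of this $M_L$ has error at least $(r-\eta)\alpha$. So an abstraction can gain a factor of half the depth in accuracy by getting the order wrong.

To prove the theorem, we first isolate the features of the plant that make it hard to idealize.

\begin{definition}\label{def:relay}
A \emph{relay} with $r$ rounds and $b$ switches per round is a low-level model with full $\I_L$ and the following structure. The variables are arranged in layers. For $k\in[r]$, layer $2k-1$ consists of the \emph{switches} $B_{k,1},\dots,B_{k,b}$ and, if $k>1$, the \emph{log entry} $S_{k-1}$. Layer $2k$ consists of the \emph{gauge} $C_k$. There may also be a layer $0$, with one variable $C_0$.
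\begin{itemize}
\item Every variable has a tag. Its equation is the sum mod $2$ of the tags in the preceding layer, or $0$ in the first layer.
\item A switch has two other fields: a visible bit, and a hidden \emph{key} whose range includes a special value $\bot$.
\item A log entry has one other field, a visible subset of $[b]$.
\item A gauge has a visible \emph{report}, which is a subset of $[b]$ or the value $\off$. It may have further fields.
\end{itemize}
Given a sequence $a=(a_1,\dots,a_r)$ of subsets of $[b]$, the \emph{truthful} intervention $i(a)$ gives each $B_{k,t}$ with $t\in a_k$ the bit $1$, key $\bot$, and tag $0$, and gives each $S_k$ with $k<r$ the subset $a_k$ and tag $0$. For $c\subseteq[b]$, let $E_{k,c}$ be the high-level event that $C_1,\dots,C_{k-1}$ report $\off$, all of $B_{k,1},\dots,B_{k,b}$ have bit $1$, and $C_k$ reports $c$. We require that there be numbers $\pi_1,\dots,\pi_r$ such that, for all $a$, $k$, and $c$,
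\begin{equation}\label{eq:relay}
\Pr\{u:\tau(M_L(u,i(a)))\in E_{k,c}\}=\pi_k\,\ind[c=a_k].
\end{equation}
The \emph{weight} of the relay is $\Pi=\pi_1+\dots+\pi_r$.
\end{definition}

In words, round $k$ is the first to produce a report with probability $\pi_k$. When it does, all its switches are on, and yet the gauge reveals which of them were pressed. The tags ensure that any nearby model keeps the layers in order.

\begin{proposition}\label{pro:relay}
If $M_L$ is a relay with $b$ switches per round and weight $\Pi$, and $m=2^b-1$, then
\[ \Delta(M_L)\ \ge\ \min\Big\{\frac12,\ \frac{\Pi}{(1+m^{-1/2})^2}\Big\}. \]
\end{proposition}

By (C), a high-level model cannot register the pressing of a switch that is already on. So in each round an exactly abstractable model must misrepresent some of the technician's options. Since it keeps the layers in order, it has to choose which ones before it sees the log entry. The technician can then take a misrepresented option, log it truthfully, and go on to the next round.

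It remains to find a relay with an abstraction whose error is about the weight of a single round.

\begin{example}\label{xam:main}
Fix positive integers $r$, $b$, and $q$, and a number $p\in(0,1/r]$. The context is a pair $(K,W)$ of independent components. The \emph{active round} $K$ takes each value in $[r]$ with probability $p$, and is otherwise $0$. The \emph{password} $W$ is uniform on $[q]$. Each gauge has one further visible field, its \emph{token}. Keys and tokens range over $[q]\cup\{\bot\}$.

Write $B_k$ for the set of $t$ such that $B_{k,t}$ has bit $1$, and $D_k$ for the set of $t$ such that the key of $B_{k,t}$ differs from $W$. We also use $S_k$ for the visible field of the log entry. Call round $k$ \emph{live} if either $k=1$, or $C_{k-1}$ has token $W$ and $B_{k-1}=S_{k-1}$. Apart from the tags, the equations of $M_L$ are as follows.
\begin{itemize}
\item $B_{k,t}$ has bit $\ind[K=k]$ and key $W$, and $S_k=\emptyset$.
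\item The token of $C_k$ is $W$ if round $k$ is live, and $\bot$ otherwise.
\item The report of $C_k$ is $D_k$ if round $k$ is live, $K=k$, and $B_k=[b]$. Otherwise it is $\off$.
\end{itemize}
The model $M_H$ has the same contexts and the same equations for the visible fields, except that $C_k$ reports $S_k$ in place of $D_k$, where $S_r$ is read as $\emptyset$. It is recursive, since the log entries can be placed first.
\end{example}

\begin{proposition}\label{pro:main}
In Example~\ref{xam:main}, $M_L$ is a relay of depth $2r$ and weight $rp$, and $d_\tau(M_L,M_H)\le p+r(b+1)/q$.
\end{proposition}

Theorem~\ref{thm:sharp} follows by taking $b$ and then $q$ large. This makes the graph dense, and the password is a common cause of many variables. Either feature can be removed without losing the linear growth. Call a model \emph{unconfounded} if its context consists of independent components, one for each variable, and each equation reads only its own component.

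\begin{theorem}\label{thm:linear}
For every integer $r\ge2$, there are pairs $(M_L,M_H)$ of each of the following kinds, with full $\I_L$ and an acyclic cluster graph.
\begin{itemize}
\item[(a)] $M_L$ has $3r-1$ variables, each with at most four endogenous parents, $d_\tau(M_L,M_H)\le2/r$, and $\Delta(M_L)\ge1/4$.
\item[(b)] $M_L$ has $3r$ variables, both models are unconfounded, $d_\tau(M_L,M_H)\le6/r$, and $\Delta(M_L)\ge1/7$.
\end{itemize}
\end{theorem}

In the models used for Theorems~\ref{thm:sharp} and~\ref{thm:linear}(a), $M_H$ is never wrong about more than one variable. So those two results also hold for the Hamming metric on states. In their appendix, BEH allow the causal order to vary with the context. The proof of Proposition~\ref{pro:relay} shows that giving the idealization and its abstraction this freedom weakens the lower bounds of this section by a factor of at most $5$.

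Several lines of earlier work bear on these results. Rischel and Weichwald (2021) and Zennaro, Turrini, and Damoulas (2023) bound the error of a composite abstraction by the errors of its steps. Our results go in the opposite direction, from the composite to the steps. For exact linear abstractions of faithful, causally sufficient linear models, Massidda, Magliacane, and Bacciu (2024) show that the causal orders at the two levels must be compatible. Theorem~\ref{thm:sharp} shows that, for general models, the best approximate abstraction need not have a compatible order.

The obstacle in a single round of a relay is an ambiguous manipulation in the sense of Spirtes and Scheines (2004). Xia and Bareinboim (2024) exclude such ambiguity by their abstract invariance condition, and Xia and Bareinboim (2025) accommodate it by changing the notion of abstraction. We ask instead how much the system must change for the ambiguity to disappear. Our way of accumulating the cost over rounds is adapted from lower bounds in online load balancing, where an adversary keeps returning to whatever the algorithm has just burdened (Azar, Naor, and Rom 1995).

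\section{THE ROLE OF THE ASSUMPTIONS}

Theorem~\ref{thm:upper} uses an acyclic cluster graph, a closed set of interventions, and the discrete metric. We now show that if any one of these is dropped, the error can tend to $0$ while the defect does not, even with at most three clusters. In the first two examples the context $U$ is uniform on $[q]$. Every field whose equation is not given is constantly $0$.

\begin{example}[A cyclic cluster graph]
Let $X_1\in\{0,\dots,q-1\}$, and let $X_2$ and $X_3$ each consist of a bit and a tag. The clusters are $\{X_1,X_3\}$ and $\{X_2\}$. The variable $Y_1$ is $X_1$ plus the bit of $X_3$, and $Y_2$ is the bit of $X_2$. In $M_L$, the bit of $X_2$ is $\ind[U\le X_1]$, and the tag of $X_3$ copies that of $X_2$. The high-level model with $Y_2=\ind[U\le Y_1]$ has error at most $1/q$.

Suppose that $M_L'$ has a $\tau$-abstraction and $d(M_L,M_L')<1/2$. By the tag argument of Example~\ref{xam:keep}, $X_2$ precedes $X_3$ in $M_L'$. Consider the probability in $M_L'$ that $Y_2=1$ when $X_1$ is set to $x$ and $X_3$ is given bit $e$ and tag $0$. By (R) it does not depend on $e$, and by exactness it depends only on $x+e$. It is therefore constant. In $M_L$ it is $x/q$. Hence $\Delta(M_L)\ge(q-1)/(2q)$.
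\end{example}

\begin{example}[Interventions that are not closed]
The variable $X_1$ has a visible bit $Y_1$ and a hidden field $H\in\{0,\dots,q\}$. The variables $X_2$ and $X_3$ have tags, and visible fields $Y_2\in\{0,1\}$ and $Y_3\in\{0,\dots,q\}$. In $M_L$, we have $Y_2=\ind[U\le H]$, and the tag of $X_3$ copies that of $X_2$. We allow the interventions on $X_2$ alone, and the interventions $(X_1\gets(0,h),\,X_3\gets(y,0))$ with $h-y\in\{0,1\}$. The high-level model with $Y_2=\ind[U\le Y_3]$ has error at most $1/q$.

If $M_L'$ has a $\tau$-abstraction and $d(M_L,M_L')<1/2$, then again $X_2$ precedes $X_3$. So the probability that $Y_2=1$ is unaffected by a change of $y$, and by exactness it is unaffected by a change of $h$. It is thus constant along the sequence $(h,y)=(0,0),(1,0),(1,1),\dots,(q,q)$. In $M_L$ it rises from $0$ to $1$. Hence $\Delta(M_L)\ge1/2$.
\end{example}

\begin{example}[The Euclidean metric]
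Take a single context, so that the models are deterministic, and measure the distance between models by the largest Euclidean distance between their predictions. The clusters are $\{Y_1,H\}$, $\{Y_2\}$, and $\{Y_3,H'\}$, and $\tau$ deletes $H$ and $H'$. The range of $Y_2$ is $\{0,\alpha\}$, where $\alpha>0$, and the other variables are binary. In $M_L$, we have $Y_2=\alpha H$ and $H'=\ind[Y_2\ne\alpha H]$. The high-level model whose equations are all $0$ has error at most $\alpha$.

Let $i_h$ set $(Y_1,H)$ to $(0,h)$. If $M_L'$ has a $\tau$-abstraction, then it gives $Y_2$ the same value $y$ under $i_0$ and $i_1$. Choose $h$ with $\alpha h\ne y$. By (C), adding $Y_2\gets y$ to $i_h$ has no effect in $M_L'$. In $M_L$ it changes $H'$ from $0$ to $1$. So the two models are at distance at least $1/2$.
\end{example}

\section{DISCUSSION AND CONCLUSIONS}

We asked whether the success of a high-level model can be explained by a small idealization of the underlying system. For acyclic clusterings, closed sets of interventions on whole clusters, and error measured as a probability, it can, provided that the error is small compared with the reciprocal of the depth. The worst-case ratio between the size of the idealization and the error is exactly $\lfloor L/2\rfloor$ for systems of depth at most $L$.

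For deep systems, then, approximate abstraction is a much broader notion than exact abstraction of a nearby system. A high-level model may be right with probability $0.99$ under every intervention, while every system that has an exact abstraction differs from the real one with probability at least $1/4$ under some intervention. By Proposition~\ref{pro:patch}, this can happen for an acyclic clustering only if the high-level model conflicts with the low-level causal order. So a modeler who wants to read an abstraction as an idealization has a reason to impose that order as a constraint. Selecting for accuracy alone can favor models that violate it.

Our lower bounds use variables whose ranges grow with the depth. We do not know the best factor when the number of values of each cluster is bounded, or when the worst low-level intervention is replaced by an average over an intervention distribution, as in Definition 4.8 of BEH.

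\appendix
\section*{Appendix: Proofs}

Each result is recalled briefly before its proof.

\restate{Proposition~\ref{pro:patch}}{If $N$ is recursive with respect to a topological order of the cluster graph, then some $M_L'$ similar to $M_L$ has $d_\tau(M_L',N)=0$ and $d(M_L,M_L')\le d_\tau(M_L,N)$.}

\begin{proof}
Let $\sigma$ attain the minimum in $d_\tau(M_L,N)$, let $F_k$ be the equation of $Y_k$ in $N$, and let $\rho_k$ be a right inverse of $\tau_k$. For a low-level state $z$, let $f_k(u,z)$ be the value of $Z_k$ obtained by solving its equations in $M_L$ when the other clusters have their values in $z$. Give the variables of $Z_k$ in $M_L'$ the components of
\[ f_k'(u,z)=\begin{cases} f_k(u,z)&\text{if }\tau_k(f_k(u,z))=F_k(\sigma(u),\tau(z)),\\ \rho_k(F_k(\sigma(u),\tau(z)))&\text{otherwise}\end{cases} \]
as their equations. Both $f_k$ and $F_k$ read only clusters that precede $Z_k$ in the given order, so $M_L'$ is recursive.

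In both cases $\tau_k(f_k'(u,z))=F_k(\sigma(u),\tau(z))$. So $\tau(M_L'(u,i))$ solves the equations of $N$ in context $\sigma(u)$ under $\omega(i)$, for all $u$ and $i\in\I_L$. Thus $d_\tau(M_L',N)=0$.

Now let $z=M_L(u,i)$, and suppose that $\tau(z)=N(\sigma(u),\omega(i))$. Then the first case applies at $z$ to every cluster that $i$ does not set, so $z=M_L'(u,i)$. Hence $M_L'$ differs from $M_L$ only where $N$ is wrong.
\end{proof}

\restate{Theorem~\ref{thm:upper}}{For closed $\I_L$ and an acyclic cluster graph of depth $L$, error at most $\alpha$ implies that (a) some pair with error $0$ lies within $\lceil L/2\rceil\alpha$ of $M_L$ and $(\lceil L/2\rceil+1)\alpha$ of $M_H$, and (b) $\Delta(M_L)\le\lfloor L/2\rfloor\alpha$.}

\begin{proof}
Let $\sigma$ attain the minimum in $d_\tau(M_L,M_H)$, and fix an order with respect to which $M_H$ is recursive. Define a new order $\prec$ by sorting the variables by level and using the order of $M_H$ within each level. This is a topological order of the cluster graph.

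For (a), call the odd levels \emph{leading}, and pair each leading level $\ell$ with level $\ell+1$, which may be empty. For a variable $Y$ at a leading level $\ell$, let $P(Y)$ be the set of its $\prec$-predecessors. For $Y$ at level $\ell+1$, let $P(Y)$ be the set of variables at levels at most $\ell$. Define a model $N$, similar to $M_H$, by the equations
\begin{equation}\label{eq:N}
F_Y(v,y)=\text{the value of $Y$ in } M_H(v,\,P(Y)\gets y),
\end{equation}
where $P(Y)\gets y$ sets the variables in $P(Y)$ to their values in the state $y$. This model is recursive with respect to $\prec$.

Fix $i\in\I_L$, and let $i_\ell$ be its restriction to the levels at most $\ell$. Since $\I_L$ is closed, $i_\ell\in\I_L$. Call a context $u$ \emph{good} if
\[ \tau(M_L(u,i_\ell))=M_H(\sigma(u),\omega(i_\ell))\quad\text{for every leading level $\ell$.} \]
The contexts that are not good have probability at most $\lceil L/2\rceil\alpha$.

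Let $u$ be good, $v=\sigma(u)$, and $y=\tau(M_L(u,i))$. We claim that $y=N(v,\omega(i))$. Since $y$ agrees with $\omega(i)$, it suffices to check that $y$ satisfies the equation of each variable $Y$ that $\omega(i)$ does not set. Let $Y$ be at level $\ell$ or $\ell+1$, with $\ell$ leading, and put $y'=\tau(M_L(u,i_\ell))=M_H(v,\omega(i_\ell))$. Edges of the cluster graph go from lower to higher levels. So $y$ and $y'$ agree on all levels up to $\ell$, and they also agree on $Y$.

Let $j$ be the union of $\omega(i_\ell)$ and $P(Y)\gets y$. By (C), $M_H(v,j)=y'$. If $Y$ is at level $\ell+1$, then $j$ is just $P(Y)\gets y$. If $Y$ is at level $\ell$, then any further variable set by $j$ is at level $\ell$ and comes after $Y$ in the order of $M_H$, so by (R) it can be dropped without affecting $Y$. In both cases $F_Y(v,y)$ is the value of $Y$ in $y'$, and hence in $y$. This proves the claim.

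It follows that $d_\tau(M_L,N)\le\lceil L/2\rceil\alpha$. Take $M_H'=N$, and obtain $M_L'$ from Proposition~\ref{pro:patch}. If $M_H(\sigma(u),\omega(i))$ and $N(\sigma(u),\omega(i))$ differ, then one of them differs from $\tau(M_L(u,i))$. As $\sigma$ carries $\Pr_L$ to $\Pr_H$, we get $d(M_H,N)\le\alpha+\lceil L/2\rceil\alpha$.

Part (b) follows from (a) if $L$ is even. If $L$ is odd, give $N$ the contexts of $M_L$. A cluster $Z_k$ at level $1$ has no parents, so it is a function $f_k(u)$ of the context, and we give $Y_k$ the equation $\tau_k(f_k(u))$. This equation holds in $\tau(M_L(u,i))$ whenever $i$ does not set $Z_k$. For the other variables, take the leading levels to be $2,4,\dots,L-1$, and use (\ref{eq:N}) with $v=\sigma(u)$. There are now $\lfloor L/2\rfloor$ leading levels, so the same argument gives $d_\tau(M_L,N)\le\lfloor L/2\rfloor\alpha$. Proposition~\ref{pro:patch} completes the proof.
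\end{proof}

\restate{Proposition~\ref{pro:relay}}{A relay of weight $\Pi$ has defect at least $\min\{1/2,\ \Pi/(1+m^{-1/2})^2\}$, where $m=2^b-1$.}

\begin{proof}
Let $M'$ be similar to $M_L$, let $N$ be a $\tau$-abstraction of $M'$, and put $\eps=d(M_L,M')$. Under any allowed intervention, the probabilities of an event in $M_L$ and in $M'$ differ by at most $\eps$. To cover the remark after Theorem~\ref{thm:linear}, we let the orders of $M'$ and $N$ depend on the context. Properties (R) and (C) still hold in each context.

We first show that $M'$ mostly keeps the layers in order. Say that a context is \emph{bad for $\ell$} if, in the order of $M'$ for that context, some variable $X'$ of layer $\ell+1$ precedes some variable $X$ of layer $\ell$. Fix a parity. Intervene on all variables in layers of that parity, giving them independent uniformly random tags and arbitrary fixed values in their other fields. Suppose that $u$ is bad for some $\ell$ of that parity. Flipping the tag given to $X$ flips the tag of $X'$ in $M_L$, but by (R) it leaves $X'$ unchanged in $M'$. So the two models disagree in context $u$ for at least half of the choices of tags. Averaging over the tags, the contexts that are bad for some $\ell$ of this parity have probability at most $2\eps$.

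Let $G$ be the set of contexts that are bad for no $\ell$, and let $\gamma=1-\Pr(G)$. Then $\gamma\le4\eps$. If $M'$ has a single order and $\eps<1/2$, then $\gamma=0$, since for each parity either all contexts are bad or none is. In a context in $G$, each layer precedes all later layers.

Next we choose a truthful intervention. Define
\[ x(a_1,\dots,a_k)=\Pr\{u\in G:\tau(M'(u,i(a)))\in E_{k,a_k}\}. \]
The event $E_{k,a_k}$ concerns only layers up to $2k$. By (R), the right-hand side is therefore unchanged if $i(a)$ is replaced by any intervention that agrees with it on those layers. In particular, it does not depend on $a_{k+1},\dots,a_r$. It also does not depend on the value given to $S_k$, which lies in layer $2k+1$.

Let $\theta=1/(1+\sqrt m)$, and choose $a_1,\dots,a_r$ in turn. If some proper subset $c$ of $[b]$ satisfies $x(a_1,\dots,a_{k-1},c)\le\theta\pi_k$, put $a_k=c$ and call round $k$ \emph{light}. Otherwise put $a_k=[b]$ and call round $k$ \emph{heavy}. Let $\Pi_1$ and $\Pi_2$ be the sums of $\pi_k$ over the light and the heavy rounds, and let $i=i(a)$. Note that the events $E_{k,c}$ are pairwise disjoint.

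Consider the union of the events $E_{k,a_k}$ over the light rounds. Under $i$, it has probability $\Pi_1$ in $M_L$, by (\ref{eq:relay}), and at most $\theta\Pi_1+\gamma$ in $M'$. Thus
\begin{equation}\label{eq:light}
(1-\theta)\Pi_1\le\eps+\gamma.
\end{equation}

Now let round $k$ be heavy, and let $c$ be any of the $m$ proper subsets of $[b]$. Obtain $i'$ from $i$ by dropping the switches $B_{k,t}$ with $t\notin c$. On the layers up to $2k$, $i'$ agrees with the truthful intervention for any sequence beginning $a_1,\dots,a_{k-1},c$. So under $i'$ the event $E_{k,c}$ has probability at least $x(a_1,\dots,a_{k-1},c)>\theta\pi_k$ in $M'$. By exactness, the same holds in $N$ under $\omega(i')$.

If $N(v,\omega(i'))\in E_{k,c}$, then all the switches of round $k$ already have bit $1$, so $N(v,\omega(i))=N(v,\omega(i'))$ by (C). (This is the reasoning behind the bounds of Manski (1990).) Hence $E_{k,c}$ has probability greater than $\theta\pi_k$ in $N$ under $\omega(i)$, and so, by exactness again, in $M'$ under $i$. In $M_L$ it has probability $0$ under $i$, by (\ref{eq:relay}). Taking the union over all heavy $k$ and all proper $c$ gives
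\begin{equation}\label{eq:heavy}
m\theta\,\Pi_2\le\eps.
\end{equation}

By (\ref{eq:light}) and (\ref{eq:heavy}),
\[ \Pi\le(\eps+\gamma)\Big(\frac1{1-\theta}+\frac1{m\theta}\Big)=(\eps+\gamma)(1+m^{-1/2})^2. \]
If $M'$ has a single order, then either $\eps\ge1/2$ or $\gamma=0$, and the proposition follows. If its order depends on the context, then $\eps+\gamma\le5\eps$, which gives the remark.
\end{proof}

\restate{Proposition~\ref{pro:main}}{In Example~\ref{xam:main}, $M_L$ is a relay of depth $2r$ and weight $rp$, and $d_\tau(M_L,M_H)\le p+r(b+1)/q$.}

\begin{proof}
Each equation of $M_L$ reads only earlier layers, and the tags link consecutive layers, so the depth is $2r$. Consider $i(a)$ in a context with $K=k\ge1$. For $l<k$ we have $B_l=a_l=S_l$, so rounds $1,\dots,k$ are live. Moreover $B_k=[b]$ and $D_k=a_k$. So $C_k$ reports $a_k$, and every other gauge reports $\off$. If $K=0$, all gauges report $\off$. Thus (\ref{eq:relay}) holds with $\pi_k=p$.

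To bound the error, take $\sigma$ to be the identity and fix any $i\in\I_L$. No equation reads a report. So $M_L$ under $i$ and $M_H$ under $\omega(i)$ agree on every visible field, except perhaps the report of $C_K$. The intervention $i$ assigns at most $rb$ keys and $r$ tokens. Discard the contexts in which $W$ equals one of them. These have probability at most $r(b+1)/q$.

Let $J_k$ be the set of $t$ such that $i$ sets $B_{k,t}$ and gives it bit $1$. Let $s_k$ be the value of $S_k$ under $i$, with $s_r=\emptyset$. These sets do not depend on the context. Suppose that the models disagree in a remaining context, with $K=k$. Then $i$ does not set $C_k$, round $k$ is live, $B_k=[b]$, and $D_k\ne s_k$.

If a round $l>1$ is live, then $C_{l-1}$ has token $W$. This token was not assigned by $i$, so round $l-1$ is live too. Hence rounds $1,\dots,k$ are all live, and $B_l=s_l$ for all $l<k$. Since $K\ne l$, we have $B_l=J_l$. So $J_l=s_l$ for all $l<k$.

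No key assigned by $i$ equals $W$, so $D_k$ is the set of $t$ such that $i$ sets $B_{k,t}$. Since $B_k=[b]$, all these switches are given bit $1$. So $J_k=D_k\ne s_k$.

Thus $k$ is the least index with $J_k\ne s_k$. This index is determined by $i$, and $K$ equals it with probability $p$.
\end{proof}

\restate{Theorem~\ref{thm:sharp}}{For all $r\ge1$ and $\eta>0$, some model of depth $2r$ has an abstraction with error at most $\alpha$ and has defect at least $(r-\eta)\alpha$, for some $\alpha\in(0,\eta]$.}

\begin{proof}
Use Example~\ref{xam:main} with $p=\min\{\eta/2,\,1/(2r)\}$, and put $\alpha=p+r(b+1)/q$. Since $rp\le1/2$, Propositions~\ref{pro:relay} and~\ref{pro:main} give $d_\tau(M_L,M_H)\le\alpha$ and $\Delta(M_L)\ge rp/(1+m^{-1/2})^2$. Choose $b$ so that $r/(1+m^{-1/2})^2>r-\eta$. As $q\to\infty$ we have $\alpha\to p$, so for large $q$ both $\alpha\le\eta$ and $\Delta(M_L)\ge(r-\eta)\alpha$.
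\end{proof}

\restate{Theorem~\ref{thm:linear}}{For $r\ge2$, there are (a) a model with $3r-1$ variables and in-degree at most four, with error at most $2/r$ and defect at least $1/4$, and (b) an unconfounded pair with $3r$ variables, error at most $6/r$, and defect at least $1/7$.}

\begin{proof}
For (a), use Example~\ref{xam:main} with $b=1$, $p=1/r$, and $q=2r^2$. The parents of $C_k$ are among $C_{k-1}$, $B_{k-1,1}$, $S_{k-1}$, and $B_{k,1}$, and every other variable has at most one parent. The error is at most $2/r$. The weight is $1$ and $m=1$, so the defect is at least $1/4$.

For (b), we build a relay with $b=1$ and a layer $0$. Identify the subsets $\emptyset$ and $\{1\}$ with $0$ and $1$, and write $B_k$ for the bit of the switch in round $k$. Let $p=2/r$. Each of $C_0,\dots,C_r$ has a visible field $R_k\in\mathbb Z_2\times\mathbb Z_r$, whose equation sets it to a uniformly random value private to $C_k$. For $k\ge1$, the private noise of $C_k$ also includes an independent coin $T_k$, which is $1$ with probability $p$. Keys range over $\mathbb Z_r\cup\{\bot\}$. Abbreviate
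\[ (H_k,W_k)=R_0+\dots+R_{k-1}, \]
and say that round $l<r$ \emph{passes} if $B_l=\max\{H_l,S_l\}$. Apart from the tags, the remaining equations are as follows.
\begin{itemize}
\item Switch $k$ has bit $H_k$ and key $W_k$, and $S_k=0$.
\item If $T_k=B_k=H_k=1$ and all rounds $l<k$ pass, then $C_k$ reports $\ind[\text{the key of switch $k$ is not }W_k]$. Otherwise it reports $\off$.
\end{itemize}
The model $M_H$ has the same contexts and visible equations, except that $C_k$ reports $S_k$ in place of the indicator, with $S_r$ read as $0$. It is recursive with the log entries first. Both models are unconfounded.

Under $i(a)$, every round passes, and $H_1,\dots,H_r$ are independent fair bits. The gauge $C_k$ reports $a_k$ if $T_k=H_k=1$, in which case $B_k=1$, and it reports $\off$ otherwise. So (\ref{eq:relay}) holds with $\pi_k=\frac1r(1-\frac1r)^{k-1}$. The weight is $1-(1-\frac1r)^r\ge1-1/e$, and Proposition~\ref{pro:relay} gives $\Delta(M_L)\ge(1-1/e)/4>1/7$.

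To bound the error, take $\sigma$ to be the identity, fix $i\in\I_L$, and let $s_k$ be the value of $S_k$ under $i$. Let $k_0<k_1<\cdots$ be the indices $k\ge0$ for which $i$ does not set $C_k$. No equation reads a report, so the models can disagree only on the reports at these indices. They disagree at $k_0$ with probability at most $p$.

For $t\ge1$, the pair $(H_{k_t},W_{k_t})$ is $R_{k_0}+\dots+R_{k_{t-1}}$ plus a constant. So these pairs are uniform, and independent of each other and of the coins. A disagreement at $k\in\{k_1,k_2,\dots\}$ requires that $T_k=B_k=H_k=1$ and that all earlier rounds pass. These indices are of three kinds.
\begin{enumerate}
\item Either $i$ sets $B_k$ to $0$, or it leaves switch $k$ alone and $s_k=0$. Then there is no disagreement at $k$.
\item The intervention $i$ sets $B_k$ to $1$, and $s_k=1$. A disagreement requires that $T_k=1$ and that $W_k$ equal the key assigned by $i$. This has probability at most $p/r$.
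\item Either $i$ sets $B_k$ to $1$ and $s_k=0$, or it leaves switch $k$ alone and $s_k=1$. Such a round passes only if $H_k=1$. So a disagreement at the $t$th index of this kind requires that its coin be $1$ and that $H$ be $1$ at each of the first $t$ indices of this kind. This has probability $p2^{-t}$.
\end{enumerate}
In total, the models disagree with probability at most $p+r\cdot p/r+p\sum_{t\ge1}2^{-t}=3p=6/r$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Azar, Y., J. Naor, and R. Rom (1995). The competitiveness of on-line assignments. \emph{Journal of Algorithms} 18(2), 221--237.
\item Beckers, S., F. Eberhardt, and J. Y. Halpern (2019). Approximate causal abstraction. In \emph{Proc.\ UAI 2019}. Full version: arXiv:1906.11583.
\item Beckers, S. and J. Y. Halpern (2019). Abstracting causal models. In \emph{Proc.\ AAAI 2019}, 2678--2685.
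\item Galles, D. and J. Pearl (1998). An axiomatic characterization of causal counterfactuals. \emph{Foundations of Science} 3(1), 151--182.
\item Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80(2), 319--323.
\item Massidda, R., S. Magliacane, and D. Bacciu (2024). Learning causal abstractions of linear structural causal models. In \emph{Proc.\ UAI 2024}. arXiv:2406.00394.
\item Rischel, E. F. and S. Weichwald (2021). Compositional abstraction error and a category of causal models. In \emph{Proc.\ UAI 2021}. arXiv:2103.15758.
\item Rubenstein, P. K., S. Weichwald, S. Bongers, J. M. Mooij, D. Janzing, M. Grosse-Wentrup, and B. Sch\"olkopf (2017). Causal consistency of structural equation models. In \emph{Proc.\ UAI 2017}.
\item Spirtes, P. and R. Scheines (2004). Causal inference of ambiguous manipulations. \emph{Philosophy of Science} 71(5), 833--845.
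\item Xia, K. and E. Bareinboim (2024). Neural causal abstractions. In \emph{Proc.\ AAAI 2024}. arXiv:2401.02602.
\item Xia, K. and E. Bareinboim (2025). Causal abstraction inference under lossy representations. In \emph{Proc.\ ICML 2025}.
\item Zennaro, F. M., P. Turrini, and T. Damoulas (2023). Quantifying consistency and information loss for causal abstraction learning. In \emph{Proc.\ IJCAI 2023}. arXiv:2305.04357.
\end{list}

\end{document}
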